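# How Many Weights Does Online Inverse Multiobjective Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Wang and Zeng learn the parameters of a program with $p$ strongly convex objectives from noisy decisions. They prove $O(\sqrt T)$ regret for an ideal update that uses the whole efficient set, but their two algorithms replace this set by the solutions of $K$ weighted-sum problems. We determine how large $K$ must be to keep that regret in the worst case. We assume a fixed feasible set, bounded gradients, Lipschitz dependence on the parameter, and their condition that the efficient set has a convex graph.

For fixed $p\ge3$ and weights chosen in advance, the best learner needs $\Theta(T^{(p-2)/2})$ weights. Their first algorithm, with the best preset learning rates, needs $\Theta(T^{3(p-2)/2})$, and $\Theta(T^{3(p-1)/2})$ on an even grid. Their accelerated algorithm has linear worst-case regret for every weight set.

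With known objectives and adaptively chosen weights, $2^{O(p)}\operatorname{polylog}(1/\varepsilon)$ weighted sums evaluate the ideal loss within $\varepsilon$, and the exponential dependence on $p$ is necessary. When $p$ is part of the input, no polynomial-time learner matches the ideal update, even on quadratic programs with one unknown scalar, unless NP = RP.

## 1 Introduction

We consider learning $\theta$ from noisy observations $y_1,y_2,\dots$ of efficient solutions of

$$\min_{x\in X}\ \{f_1(x,\theta),\dots,f_p(x,\theta)\}.$$

The loss of a hypothesis is the squared distance from the observation to its efficient set. Dong, Wang & Zeng (2023), hereafter DWZ, give conditions under which an implicit update on this loss has regret $O(\sqrt T)$.

Efficient sets rarely have explicit descriptions. DWZ therefore sample $K$ weight vectors and measure the distance to the corresponding weighted-sum solutions. They bound the error of this surrogate by $O(K^{-1/(p-1)})$, which suggests that $K\approx T^{(p-1)/2}$ should preserve the regret. Their regret theorem, however, covers only the ideal update. We show that this many weights are too few for either of their algorithms when $p\ge3$, and more than a better learner needs.

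### 1.1 Related work

Online inverse optimization with one objective was developed by Bärmann et al. (2017) and Dong et al. (2018). For a single linear objective, recent regret bounds are due to Cai et al. (2026) and Sakaue (2026). No weights are sampled in that setting. Dong & Zeng (2018) introduced weight sampling for the batch multiobjective problem. The closest results to ours are the two bounds of DWZ above. We know of no earlier lower bound on $K$ for this problem, and no regret analysis of their two algorithms.

Our work also concerns the structure of efficient sets. Ward (1989) showed that boundary points of an efficient set are efficient for subproblems with few objectives. Lemma 3.1 is a variant of this principle for relative boundaries. Jiang et al. (2026) steer weights to cover a Pareto front evenly, and Roy et al. (2023) optimize over Pareto sets of strongly convex objectives. Optimization over a general efficient set is as hard as linear bilevel programming (Fülöp, 1993). Our hardness result holds even though the efficient set is a simplex.

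The analysis of implicit updates follows Kulis & Bartlett (2010). Square-root error terms are familiar from inexact proximal methods (Schmidt et al., 2011), and Lemma A.1 is a standard perturbation bound (compare Barakat et al., 2026, Lemma 8). We show that weight sampling attains this square-root error.

### 1.2 Our contributions

All results are for the class of programs in Section 2.1. For fixed $p\ge3$, the following numbers of preset weights are necessary and sufficient for worst-case regret $O(\sqrt T)$. Learning rates may be any sequence chosen in advance.

| Learner | Even grid | Best fixed weights |
|---|---|---|
| Best possible (Theorem 3.1) | $\Theta(T^{(p-1)/2})$ | $\Theta(T^{(p-2)/2})$ |
| Algorithm 1 of DWZ (Theorem 3.2) | $\Theta(T^{3(p-1)/2})$ | $\Theta(T^{3(p-2)/2})$ |
| Algorithm 2 of DWZ (Theorem 3.3) | no number suffices | no number suffices |

For $p=2$, two weights suffice for the best learner, while Algorithm 1 needs $\Theta(\sqrt T)$.

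Evaluating the loss within $\varepsilon$ takes $\Theta(\varepsilon^{-(p-2)})$ fixed weights. Adaptive weights reduce this to $2^{O(p)}\operatorname{polylog}(1/\varepsilon)$ (Theorem 4.1). The remaining factor $2^{\Omega(p)}$ is unavoidable, and the same construction rules out polynomial-time learning unless NP = RP (Theorem 4.2).

Our upper bounds count weights or weighted-sum solves, not running time. Our lower bounds use the bounded but otherwise arbitrary observations that the regret theorem of DWZ allows.

## 2 Problem setting

### 2.1 Decision making problem with multiple objectives

**Assumption 2.1.** The sets $X\subset\mathbb R^n$ and $\Theta\subset\mathbb R^{n_\theta}$ are nonempty, compact and convex, and $0\in\Theta$. Feasible points, parameters and observations have norms at most $B$, $D$ and $R$. Each $f_j(\cdot,\theta)$ is differentiable and $\lambda$-strongly convex on $\mathbb R^n$. Its gradient is $\kappa$-Lipschitz in $\theta$, and has norm at most $G$ when $\|x\|\le B$.

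Let $\mathscr W$ be the probability simplex in $\mathbb R^p$. For $w\in\mathscr W$, the weighted-sum problem has a unique solution

$$S(w,\theta)=\arg\min_{x\in X}w^Tf(x,\theta),$$

and the efficient set is $X_E(\theta)=S(\mathscr W,\theta)$ (Miettinen, 1999, Section 3.1).

**Assumption 2.2.** The graph $\{(\theta,x):\theta\in\Theta,\ x\in X_E(\theta)\}$ is convex.

These assumptions imply Assumptions 3.1, 3.2 and 3.3(a) of DWZ. We add that $X$ does not depend on $\theta$, and we bound gradients where their approximation theorem bounds objective values.

Let $\mathcal P_p$ be the class of programs that satisfy both assumptions with $B,D,R,G,\kappa,1/\lambda\le10p^2$. The cap only needs to admit our examples. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$.

**Lemma 2.1.** Let $\operatorname{tv}(w,w')=\frac12\|w-w'\|_1=\|(w-w')_+\|_1$ and $M=2G/\lambda$. Then

$$\|S(w,\theta)-S(w',\theta')\|\le M\operatorname{tv}(w,w')+(\kappa/\lambda)\|\theta-\theta'\|.$$

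### 2.2 Inverse multiobjective optimization with sampled weights

For a set $W\subset\mathscr W$ of $K$ weights, the ideal and surrogate losses are

$$l(y,\theta)=\min_{w\in\mathscr W}\|y-S(w,\theta)\|^2,\qquad l_K(y,\theta)=\min_{w\in W}\|y-S(w,\theta)\|^2 .$$

The ideal loss is convex in $\theta$ by Assumption 2.2. By Lemma 2.1 it is $L$-Lipschitz, with $L=2(B+R)\kappa/\lambda$. The learner chooses $\theta_t$ before seeing $y_t$, and its regret is

$$R_T=\sum_{t\le T}l(y_t,\theta_t)-\min_{\theta\in\Theta}\sum_{t\le T}l(y_t,\theta).$$

Both algorithms of DWZ start at $\theta_1=0$.

- **Algorithm 1** takes $\theta_{t+1}\in\arg\min_{\theta\in\Theta}\frac12\|\theta-\theta_t\|^2+\eta_tl_K(y_t,\theta)$.
- **Algorithm 2** first picks $w_t\in\arg\min_{w\in W}\|y_t-S(w,\theta_t)\|$. It then makes the same update with $\|y_t-S(w_t,\theta)\|^2$ in place of $l_K$.

A general learner knows the objectives, $\Theta$ and the constants, and accesses $X$ only through weighted sums. A *$W$-learner* may use $S(w,\theta)$ for all $w\in W$ and all $\theta\in\Theta$. Both algorithms above are $W$-learners. An *adaptive learner* chooses pairs $(w,\theta)$ one at a time and receives $S(w,\theta)$. Each such request is a *call*.

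Let $\partial\mathscr W$ be the set of weights with a zero coordinate. We measure $W$ by two mesh sizes:

$$h=\max_{w\in\mathscr W}\operatorname{tv}(w,W),\qquad h_\partial=\max_{w\in\partial\mathscr W}\operatorname{tv}(w,W).$$

An even grid $\mathscr W\cap q^{-1}\mathbb Z^p$ has $h\asymp K^{-1/(p-1)}$. It has $h_\partial\asymp h$ if $p\ge3$, and $h_\partial=0$ if $p=2$. For $p\ge3$, comparing volumes shows that every $W$ satisfies

$$h\gtrsim K^{-1/(p-1)},\qquad h_\partial\gtrsim K^{-1/(p-2)}.\tag{1}$$

Splitting the weights between a grid on $\mathscr W$ and a grid on $\partial\mathscr W$ attains both bounds at once.

## 3 Online learning with fixed weights

### 3.1 The best possible learner

**Lemma 3.1.** Under Assumptions 2.1–2.2, every relative boundary point of $X_E(\theta)$ equals $S(w,\theta)$ for some $w\in\partial\mathscr W$.

A convex efficient set can thus be recovered from boundary weights by taking a convex hull. The next theorem shows that the boundary mesh also limits every $W$-learner.

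**Theorem 3.1.** Let $p\ge2$ and let $W$ be finite.

**(a)** On $\mathcal P_p$, the loss $\hat l(y,\theta)=\operatorname{dist}(y,\operatorname{conv}S(W,\theta))^2$ satisfies $0\le\hat l-l\le2(B+R)Mh_\partial$. Some deterministic $W$-learner has $R_T\lesssim\sqrt T+Th_\partial$.

**(b)** Suppose $h_\partial>0$. Every randomized $W$-learner has $\mathbb ER_T\ge Th_\partial/(12p)$ on some program in $\mathcal P_p$ with a constant observation. No $W$-learner estimates $l$ within $h_\partial/(2p)$ with probability above $1/2$ on all of $\mathcal P_p$.

The lower bound hides a corner of the efficient set between the sampled weights. Together with (1), the theorem gives the first row of the table. Details of all proofs are in the Appendix.

### 3.2 Analysis of the implicit update

Our main examples are quadratic programs over a box.

**Example 3.1.** Let $\Theta=[0,1]$ and $\gamma\in[0,1]$. Let $a:\Theta\to\mathbb R^p_+$ be 1-Lipschitz with concave coordinates, with $\|a\|_1\le1$, and with one coordinate identically zero. On $X=[0,1]^{p+1}\ni(x,\xi)$, define

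$$f_j=\tfrac12\|x-a(\theta)+e_j\|^2+\tfrac12(\xi-\gamma\theta)^2 .$$

Then $S(w,\theta)=((a(\theta)-w)_+,\gamma\theta)$. Every $x$ with $0\le x\le a(\theta)$ is attained: take $w=a(\theta)-x$ and add the missing mass to the zero coordinate. Hence $X_E(\theta)=\{0\le x\le a(\theta)\}\times\{\gamma\theta\}$, and the program belongs to $\mathcal P_p$.

For the observations $y^b=(-\mathbf 1,b)$ with $b\in\{0,1\}$, we have $l(y^b,\theta)=p+(b-\gamma\theta)^2$ and

$$\|y^b-S(w,\theta)\|^2=l(y^b,\theta)+2\|(a(\theta)-w)_+\|_1+\|(a(\theta)-w)_+\|^2.\tag{2}$$

The ideal loss does not depend on $a$, so we may use $a$ to shape the surrogate error.

**Theorem 3.2.** Fix $p\ge2$, a finite $W$ and positive rates $\eta_1,\dots,\eta_T$. Let $\mathcal R_T$ be the worst-case regret of Algorithm 1 over $\mathcal P_p$ and all observation sequences. The following hold for any tie-breaking rule.

**(a)** If the rates are nonincreasing, then

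$$\mathcal R_T\lesssim\frac1{\eta_T}+\sum_{t\le T}\eta_t+Th+T\sqrt{h_\partial/\eta_T}.$$

**(b)** If $\eta$ is a median of the rates, then

$$\mathcal R_T\gtrsim\min\Big\{T,\ \frac1\eta+\eta T+T\sqrt{h_\partial/\eta}\Big\}.$$

For $p=2$, also $\mathcal R_T\gtrsim T/K$.

The square root arises because the surrogate can have a narrow well of depth $h_\partial$. Such a well holds the iterate against any true slope below $\sqrt{h_\partial/\eta}$.

**Corollary 3.1.** With an even grid and the schedule $\eta_t=c/\sqrt t$ of DWZ,

$$\mathcal R_T\asymp\begin{cases}\sqrt T+T/K,&p=2,\\ \min\{T,\ \sqrt T+T^{5/4}K^{-1/(2p-2)}\},&p\ge3,\end{cases}$$

where the constants also depend on $c$. For $p\ge3$ and optimally chosen rates, regret $O(\sqrt T)$ takes $\Theta(T^{3(p-1)/2})$ evenly spaced weights, or $\Theta(T^{3(p-2)/2})$ optimally placed weights.

### 3.3 Analysis of the accelerated update

Algorithm 2 relies on the best weight changing little in one step. At a corner of the efficient set, however, freezing the weight changes the loss to first order and can reverse its slope.

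**Theorem 3.3.** Let $p\ge3$ and let $W\subseteq\mathscr W$ be any nonempty compact set. There is a box-constrained quadratic program in $\mathcal P_p$, with linear terms affine in a scalar $\theta$, on which Algorithm 2 has $R_T=3T/4$ for a constant observation. This holds for all $T$, all learning rates and all tie-breaking rules. A single program works for every even grid and for $W=\mathscr W$.

## 4 Online learning with adaptive weights

### 4.1 Polylogarithmically many calls suffice

The constants in the exponents below are absolute.

**Theorem 4.1.** For programs in $\mathcal P_p$:

**(a)** Given $y$, $\theta$ and $\varepsilon\in(0,1/2)$, an adaptive learner can estimate $l(y,\theta)$ within $\varepsilon$, with probability at least $1-\varepsilon$, using an expected $2^{O(p)}\log^{O(1)}(2/\varepsilon)$ calls.

**(b)** If $\Theta$ contains a ball of radius $r_\Theta\le1$, an adaptive learner attains $\mathbb ER_T\lesssim\sqrt T$ with an expected $2^{O(p)}(n_\theta\log(4T/r_\Theta))^{O(1)}$ calls per round.

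The main difficulty is to find the affine hull of the efficient set. A fixed-point argument shows that $2^p$ calls either reveal a new direction or certify that the current subspace is nearly complete.

### 4.2 The dependence on the number of objectives

**Theorem 4.2.** For every even $p\ge4$, there is a family of linearly constrained quadratic programs in $\mathcal P_p$ with $\Theta=[0,1]$, $B=3$, $R=2$, $\kappa=\sqrt2$ and $\lambda=1/3$, and there is one observation $y$, with the following properties. On each program, $l(y,\cdot)$ is a strongly convex quadratic. With $y_t\equiv y$:

**(a)** An adaptive learner with $\mathbb ER_T\le T/32$ on the whole family makes, on some member, an expected total of at least $2^{p/2-1}$ calls. The same holds for estimating $l(y,0)$ within $1$ with probability $3/4$.

**(b)** Suppose the program is given explicitly, with encoding length $I$. Unless NP = RP, no randomized learner running in time $\operatorname{poly}(I,T)$ has $\mathbb ER_T\le\operatorname{poly}(I)\,T^{1-\alpha}$ on all these families, for any fixed $\alpha>0$.

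On the same programs, the ideal update has regret at most an absolute constant times $\sqrt T$. In the construction, the efficient set is a simplex that gains one vertex exactly when a given formula is satisfiable.

## 5 Conclusion and future work

For $p\ge3$, the $O(\sqrt T)$ guarantee of the ideal update extends to Algorithm 1 only with the cube of the necessary number of fixed weights. It does not extend to Algorithm 2. Adaptive weights make the number of calls per round polylogarithmic in $T$, but an exponential dependence on $p$ remains.

These are worst-case results, so they are consistent with the good empirical behaviour that DWZ report. We have not determined the rates under small centered noise, or the best base in $2^{\Theta(p)}$.

## References

- A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373, 2026.
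- A. Bärmann, S. Pokutta and O. Schneider. Emulating the expert: inverse optimization through online learning. ICML, 2017.
- Y. Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
- C. Dong, Y. Chen and B. Zeng. Generalized inverse optimization through online learning. NeurIPS, 2018.
- C. Dong, Y. Wang and B. Zeng. Learning multiobjective program through online learning. ICLR, 2023. arXiv:2010.06140.
- C. Dong and B. Zeng. Inferring parameters through inverse multiobjective optimization. arXiv:1808.00935, 2018.
- J. Fülöp. On the equivalence between a linear bilevel programming problem and linear optimization over the efficient set. Technical report, Hungarian Academy of Sciences, 1993.
- L. Jiang, C. Huang and L. Chen. SURF: steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619, 2026.
- B. Kulis and P. Bartlett. Implicit online learning. ICML, 2010.
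- Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. arXiv:1706.07357, 2017.
- N. G. Lloyd. *Degree Theory*. Cambridge University Press, 1978.
- K. Miettinen. *Nonlinear Multiobjective Optimization*. Kluwer, 1999.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- A. Roy, G. So and Y.-A. Ma. Optimization on Pareto sets. arXiv:2308.02145, 2023.
- S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
- M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.
- L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.
- J. Ward. Structure of efficient sets for convex objectives. *Mathematics of Operations Research* 14(2), 1989.

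## A Appendix: omitted proofs

### A.1 Two standard estimates

**Proof of Lemma 2.1.** Let $F,F'$ be the two weighted objectives and $x,x'$ their minimizers. Strong convexity and first-order optimality give

$$\lambda\|x'-x\|^2\le\langle\nabla F(x')-\nabla F(x),x'-x\rangle\le\langle\nabla F(x')-\nabla F'(x'),x'-x\rangle .$$

Finally, $\|\nabla F(x')-\nabla F'(x')\|\le G\|w-w'\|_1+\kappa\|\theta-\theta'\|$. ∎

**Lemma A.1.** Let $\phi_t$ be convex and $L'$-Lipschitz on $\Theta$, and let $\eta_t$ be nonincreasing. Suppose $\theta_{t+1}\in\Theta$ lies within $\varepsilon_t$ of $\bar\theta_t=\arg\min_\Theta\frac12\|\theta-\theta_t\|^2+\eta_t\phi_t(\theta)$. Then for every $u\in\Theta$,

$$\sum_{t\le T}\big(\phi_t(\theta_t)-\phi_t(u)\big)\le\frac{2D^2}{\eta_T}+\sum_{t\le T}\Big(\frac{L'^2\eta_t}2+\frac{2D\varepsilon_t}{\eta_t}\Big).$$

*Proof.* Strong convexity of the update objective gives

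$$2\eta_t(\phi_t(\bar\theta_t)-\phi_t(u))\le\|\theta_t-u\|^2-\|\bar\theta_t-u\|^2-\|\bar\theta_t-\theta_t\|^2 .$$

We also have $\phi_t(\theta_t)-\phi_t(\bar\theta_t)\le L'^2\eta_t/2+\|\bar\theta_t-\theta_t\|^2/(2\eta_t)$ and $\|\theta_{t+1}-u\|^2\le\|\bar\theta_t-u\|^2+4D\varepsilon_t$. Combine these and sum by parts, using $\|\theta_t-u\|\le2D$. ∎

### A.2 Proof of Lemma 3.1

Fix $\theta$ and drop it from the notation. Let $E=X_E$, $A=\operatorname{aff}E$ and $k=\dim A$. Since $E$ is a convex Lipschitz image of $\mathscr W$, we have $k\le p-1$. For $x\in\operatorname{ri}E$,

$$S^{-1}(x)=\{w\in\mathscr W:\nabla w^Tf(x)\perp A\}.$$

Indeed, if $S(w)=x$, then $x$ minimizes $w^Tf$ over a neighbourhood in $A$. Conversely, orthogonality makes the feasible point $x$ the minimizer over $A$, which contains $S(w)$.

This fibre is cut out of $\mathscr W$ by $k$ linear equations. If it avoids $\partial\mathscr W$, the solutions in $\operatorname{aff}\mathscr W$ contain no line. The fibre is then a single point, and $k=p-1$.

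Suppose a relative boundary point $x^*$ of $E$ lies outside the compact set $S(\partial\mathscr W)$. Take an open ball $U\subset A$ about $x^*$ that avoids this set. The ball meets $\operatorname{ri}E$. Hence $k=p-1$, and $S$ is injective on the open set $S^{-1}(U\cap\operatorname{ri}E)$.

The Brouwer degree of $S:\mathscr W\to A$ is constant on $U$. It is $0$ on the nonempty set $U\setminus E$. On $U\cap\operatorname{ri}E$ it is $\pm1$, by excision and because a continuous injection has degree $\pm1$ at its interior values (Lloyd, 1978). This is a contradiction. ∎

### A.3 Proof of Theorem 3.1

**(a)** The set $X_E(\theta)$ is a point or the convex hull of its relative boundary. By Lemmas 2.1 and 3.1, each of its points lies within $Mh_\partial$ of its subset $\operatorname{conv}S(W,\theta)$. This proves the bound on $\hat l-l$.

Let $\phi_t$ be the supremum of all convex $L$-Lipschitz functions on $\Theta$ that lie below $\hat l(y_t,\cdot)$. It is convex, $L$-Lipschitz and available to a $W$-learner. Moreover, $l(y_t,\cdot)\le\phi_t\le\hat l(y_t,\cdot)$. Run the exact implicit update on $\phi_t$ with $\eta_t=t^{-1/2}$ and apply Lemma A.1.

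**(b)** Let $v\in\partial\mathscr W$ attain $h_\partial$, and relabel so that $v_p=0$. Put

$$\beta=\frac{h_\partial}{2(p-1)},\qquad\gamma=\frac\beta3,\qquad a=\Big(1-\frac{h_\partial}2\Big)v+\beta(1,\dots,1,0).$$

Then $a\in\mathscr W$, $a_i\ge\beta$ for $i<p$, and $\operatorname{tv}(a,W)\ge h_\partial/2\ge\beta$. With $\Theta=[0,1]$ and $(x,\xi)\in\mathbb R^{p-1}\times\mathbb R$, define

$$f_j=\tfrac12\sum_{i<p}(x_i-a_i+\delta_{ij})^2+\tfrac12(\beta\theta-\mathbf 1^Tx)_+^2+\tfrac12(\xi-\gamma\theta)^2 .$$

Let $C=\prod_{i<p}[0,a_i]$. Program 1 has feasible set $C\times[0,1]$. Program 2 adds the constraint $\mathbf 1^Tx\ge\beta$.

For $w\in W$, the point $x_i=(a_i-w_i)_+$ has $\mathbf 1^Tx=\operatorname{tv}(a,w)\ge\beta$. Therefore $(x,\gamma\theta)$ solves the weighted sum in both programs, and a $W$-learner cannot tell them apart.

For Program 1, write $\mu=(\beta\theta-\mathbf 1^Tx)_+$. A point $x\in C$ is optimal for $w$ exactly when $x_i=(a_i-w_i+\mu)_+$ for all $i<p$. The upper bounds play no role, since $\mu>0$ implies $x_i<\beta\le a_i$. Such a $w$ exists exactly when the nonnegative numbers $a_i-x_i+\mu$ sum to at most one, that is, when $\mathbf 1^Tx\ge(p-1)\mu$. Hence

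$$X_E^1(\theta)=\{x\in C:\mathbf 1^Tx\ge(p-1)\beta\theta/p\}\times\{\gamma\theta\}.$$

In Program 2, every feasible $x$ is optimal for $w_i=a_i-x_i$ $(i<p)$. Hence $X_E^2(\theta)=\{x\in C:\mathbf 1^Tx\ge\beta\}\times\{\gamma\theta\}$. Both graphs are convex, and both programs belong to $\mathcal P_p$ with common constants.

For $y=(-\mathbf 1,1)$, the losses are

$$l^1(\theta)=(p-1)\Big(1+\frac{\beta\theta}p\Big)^2+(1-\gamma\theta)^2,\qquad l^2(\theta)=(p-1)\Big(1+\frac\beta{p-1}\Big)^2+(1-\gamma\theta)^2 .$$

Thus $l^1(\theta)-l^1(0)\ge(\beta-2\gamma)\theta=\gamma\theta$ and $l^2(\theta)-l^2(1)\ge\gamma(1-\theta)$. The two expected regrets sum to at least $\gamma T$, which proves the first claim. The second follows from $l^2(0)-l^1(0)\ge2\beta>h_\partial/p$. ∎

### A.4 Proof of Theorem 3.2(a)

Let $\Gamma$ be the graph in Assumption 2.2. Let $P$ be the orthogonal projection onto $V=\{v:(0,v)\in\operatorname{span}(\Gamma-\Gamma)\}$. On $\Gamma$, the component $(I-P)x$ is an affine function $b(\theta)$. For $\theta\in\operatorname{ri}\Theta$, the slice at $\theta$ meets $\operatorname{ri}\Gamma$ (Rockafellar, 1970, Theorem 6.6). So $PX_E(\theta)$ has nonempty interior in $V$.

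Fix $y$ and set

$$r=Mh,\qquad d(\theta)=\operatorname{dist}(Py,PX_E(\theta)),\qquad d_K(\theta)=\operatorname{dist}(Py,PS(W,\theta)).$$

Both distances are $\kappa/\lambda$-Lipschitz, $d\le d_K$, and $d$ is convex.

Let $\theta\in\operatorname{ri}\Theta$. If $d(\theta)=0$, then $d_K(\theta)\le r$. Otherwise the nearest point is on the relative boundary, and Lemma 3.1 gives $d_K\le d+Mh_\partial$. By continuity, on all of $\Theta$,

$$0\le\max(d_K,r)-\max(d,r)\le Mh_\partial .$$

We may therefore write $l_K=\phi+\psi_1+\psi_2$, where

$$\phi=\|(I-P)y-b\|^2+\max(d,r)^2,\quad\psi_1=\min(d_K,r)^2-r^2,\quad\psi_2=\max(d_K,r)^2-\max(d,r)^2 .$$

Here $\phi$ is convex and $O(1)$-Lipschitz, with $l\le\phi\le l+r^2$. The function $\psi_1$ is $O(h)$-Lipschitz, and $0\le\psi_2\lesssim h_\partial$.

Take $y=y_t$. Let $\bar\theta_t$ be the exact update for $\phi$, and let $\varepsilon_t=\|\theta_{t+1}-\bar\theta_t\|$. Strong convexity of that update and optimality of $\theta_{t+1}$ for Algorithm 1 yield

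$$\tfrac12\varepsilon_t^2\le\eta_t\big[(\psi_1+\psi_2)(\bar\theta_t)-(\psi_1+\psi_2)(\theta_{t+1})\big]\lesssim\eta_t(h\varepsilon_t+h_\partial).$$

Hence $\varepsilon_t\lesssim\eta_th+\sqrt{\eta_th_\partial}$. Apply Lemma A.1, and add $Tr^2\lesssim Th$ to pass from $\phi$ to $l$. ∎

### A.5 Proofs of Theorem 3.2(b) and Corollary 3.1

Call a round *slow* if $\eta_t\le\eta$ and *fast* if $\eta_t\ge\eta$. There are at least $T/2$ rounds of each kind. We use a separate program for each term. All of them admit the same constants $B=R=\sqrt{p+1}$, $D=\lambda=1$ and $\kappa=2$.

**The term $T\sqrt{h_\partial/\eta}$.** Assume $h_\partial>0$. Let $v\in\partial\mathscr W$ attain it, and let $w^0\in W$ be nearest to $v$. In Example 3.1, take

$$a(\theta)=v-(1-\theta/h_\partial)_+\,(v-w^0)_+,\qquad\gamma=\min\{1/2,\sqrt{h_\partial/\eta}\}.$$

Then $a(0)\le w^0$, so $l_K(y^b,0)=l(y^b,0)$. For every $w\in W$,

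$$\|(a(\theta)-w)_+\|_1\ge h_\partial-\|v-a(\theta)\|_1=\min(\theta,h_\partial).$$

Present $y^1$ in slow rounds and $y^0$ in the others. Suppose $\theta_t=0$. By (2), the observation $y^0$ leaves the iterate at $0$. In a slow round, moving to $\theta>0$ changes the update objective, divided by $\eta_t$, by at least

$$\frac{\theta^2}{2\eta}+2\min(\theta,h_\partial)-2\gamma\theta+\gamma^2\theta^2>0 .$$

For $\theta\le h_\partial$, the inequality uses $\gamma\le1$. For $\theta>h_\partial$, it uses $\theta^2/(2\eta)+2h_\partial\ge2\theta\sqrt{h_\partial/\eta}$. So the iterate never moves. Comparison with $\theta=1$ gives $R_T\ge T\gamma-T\gamma^2\ge T\gamma/2$.

**The term $1/\eta$.** Use the same observations with $a=0$ and $\gamma=\min\{1/4,1/(4\eta T)\}$. A slow round increases $\theta$ by at most $2\eta\gamma$, and the other rounds do not increase it. Thus $\theta_t\le1/2$ throughout. Comparison with $\theta=1$ gives $R_T\ge T\gamma/2-T\gamma^2\ge T\gamma/4$.

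**The term $\eta T$.** Let $X=\Theta=[-1,1]$ and $f_j=\frac12(x-\theta)^2$. Let the $y_t$ be independent uniform signs. Then $\theta_{t+1}=(1-\alpha_t)\theta_t+\alpha_ty_t$, where $\alpha_t=2\eta_t/(1+2\eta_t)$. Put

$$\alpha=\frac{2\eta}{1+2\eta},\qquad v_t=\mathbb E\theta_t^2,\qquad u_t=\min(v_t,\alpha/4).$$

Comparison with $\theta=0$ gives $\mathbb ER_T\ge\sum_{t\le T}v_t$. Moreover,

$$v_{t+1}=(1-\alpha_t)^2v_t+\alpha_t^2\ge u_t+\alpha_t^2-2\alpha_tu_t .$$

So $u_t$ never falls by more than $\alpha^2/16$ in one round. It rises by at least $\alpha^2/2$ in each fast round with $v_{t+1}<\alpha/4$. There are therefore at most $T/8+1/(2\alpha)$ such rounds.

The remaining fast rounds give $\sum_{t\le T}v_t\ge3\alpha T/32-1$. The sequence $y_t\equiv1$ shows that $\mathcal R_T\ge1$. Hence $\mathcal R_T\ge3\alpha T/64\gtrsim\min(\eta,1)T$.

**The term $T/K$ for $p=2$.** By the previous bound we may assume $\eta\le1$. Identify a weight with its first coordinate. Some $z^*\in[1/4,3/4]$ has $r=\operatorname{dist}(z^*,W)\ge1/(4K)$. Write a nearest weight as $w^0=z^*-\varsigma r$ with $\varsigma=\pm1$, and set

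$$z(\theta)=z^*+\varsigma(\theta/4-r/2)\in[0,1],\qquad\gamma=r/8,\qquad\Theta=[0,1].$$

On $X=[-1,1]\times[0,1]$, let $f_j=\frac12(x-\delta_{j1}+z(\theta))^2+\frac12(\xi-\gamma\theta)^2$. The solution $S(w,\theta)=(w-z(\theta),\gamma\theta)$ is affine, so the graph is convex.

In slow rounds present $y=(0,1)$. Then $l=(1-\gamma\theta)^2$ and $l_K-l=e(\theta):=\operatorname{dist}(z(\theta),W)^2$. For $\theta\le2r$ we have $e(\theta)=(r/2+\theta/4)^2$. For $\theta\ge2r$ we have $e(0)\le\theta^2/16$. In both cases,

$$\theta^2/2+e(\theta)-e(0)\ge r\theta/4=2\gamma\theta,$$

so the unique update from $0$ is $0$.

In the other rounds present $y=S(w^0,0)$, which also leaves the iterate at $0$. Here $l(y,1)=\gamma^2$, because $w^0+\varsigma/4\in[0,1]$. As before, $R_T\ge T\gamma/2\ge T/(64K)$. ∎

**Proof of Corollary 3.1.** For $\eta_t=c/\sqrt t$, both $\eta_T$ and the median have order $T^{-1/2}$. The displayed rates follow from Theorem 3.2 and the trivial bound $R_T\lesssim T$.

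For arbitrary rates and large $T$, regret $O(\sqrt T)$ forces $\eta=O(T^{-1/2})$, and then $h_\partial=O(\eta/T)=O(T^{-3/2})$. Conversely, $h_\partial=O(T^{-3/2})$ and $h=O(T^{-1/2})$ suffice. The mesh estimates of Section 2.2 give the stated counts, since $3(p-2)\ge p-1$ for $p\ge3$. ∎

### A.6 Proof of Theorem 3.3

Let $m_1=\max_{w\in W}w_1$ and $m_2=\max\{w_2:w\in W,\ w_1=m_1\}$. In Example 3.1, take $\gamma=1/2$, $y_t\equiv y^1$ and

$$a(\theta)=\begin{cases}(m_1+\theta/2,\,0,\dots,0),&m_1\le1/2,\\(m_1-\theta/2,\,m_2+\theta/2,\,0,\dots,0),&m_1>1/2.\end{cases}$$

Since $p\ge3$, one coordinate is identically zero.

By (2), the best weights at $\theta=0$ are exactly the $w\in W$ with $w\ge a(0)$, and such weights exist. For each of them, $(a(\theta)-w)_+$ has one coordinate equal to $\theta/2$ and all others zero. The frozen loss is therefore

$$p+(1-\theta/2)^2+\theta+\theta^2/4=p+1+\theta^2/2 .$$

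Algorithm 2 stays at $0$ and pays $p+1$ per round, while the optimum $\theta=1$ pays $p+1/4$. Whenever $e_1\in W$, we have $(m_1,m_2)=(1,0)$, so the program is the same. ∎

### A.7 Proof of Theorem 4.1

We use the following result.

**Fact** (Lee et al., 2017, Theorems 14 and 15). Let $Q\subset\mathbb R^k$ be convex, containing the ball of radius $r$ about $0$ and contained in the unit ball. Let $c$ be a unit vector, $\varepsilon\in(0,1/2)$ and $\delta=(\varepsilon r/k)^{C_0}$, where $C_0$ is an absolute constant. Suppose a test, correct with probability $1-\delta$, asserts on input $x$ either that $\operatorname{dist}(x,Q)\le\delta$ or that the $\delta$-ball about $x$ is not contained in $Q$. Then an expected $\operatorname{poly}(k,\log(1/\varepsilon r))$ tests find, with probability $1-\varepsilon$, a point $x$ with $\operatorname{dist}(x,Q)\le\varepsilon$ and $c^Tx\le\min_{x'\in Q}c^Tx'+\varepsilon$.

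**(a)** Fix $\theta$ and write $E=X_E(\theta)$. Define

$$\operatorname{gap}_x(w)=w^Tf(x)-w^Tf(S(w)).$$

This function is convex in $w$. One call gives its value and the subgradient $f(x)-f(S(w))$. For $x\in X$,

$$\operatorname{gap}_x(w)\ge\tfrac\lambda2\|x-S(w)\|^2.\tag{3}$$

*Step 1: a membership test.* Given $x$ and $\rho\in(0,1/2)$, let $\bar x$ be the projection of $x$ onto the ball of radius $B$. The ellipsoid method finds a $G\rho$-minimizer $w$ of $\operatorname{gap}_{\bar x}$ in $\operatorname{poly}(p)\log(1/\rho)$ calls. Accept $x$ if

$$\|x-S(w)\|\le\rho':=\rho+\sqrt{6G\rho/\lambda}.$$

Every accepted point lies within $\rho'$ of $E$. Conversely, suppose $\|x-x'\|\le\rho$ with $x'\in E$. Then $|\operatorname{gap}_{\bar x}-\operatorname{gap}_{x'}|\le G\rho$ and $\min\operatorname{gap}_{x'}=0$. So $\operatorname{gap}_{x'}(w)\le3G\rho$, and (3) shows that $x$ is accepted.

*Step 2: finding a new direction.* Suppose we know an affine subspace $A$, a point $x_0\in A$ and a radius $r\le1$ with $U=\{x\in A:\|x-x_0\|\le r\}\subset E$. The polytope

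$$F=\{w\in\mathscr W:\nabla w^Tf(x_0)\perp A\}$$

has at most $2^p$ vertices, since a vertex is determined by its support. Let $\tau=\min\{1/4,\ r/(8B),\ \lambda r^2/(16GB)\}$.

We claim that if some $x^*\in E$ has $\operatorname{dist}(x^*,A)\ge\rho$, then some vertex $v$ of $F$ has

$$\operatorname{dist}(S(v),A)\ge H:=\lambda\tau^2\rho^2/(2G).\tag{4}$$

For $b\in U$, put $x_b=(1-\tau)b+\tau x^*\in E$. We first find $b\in U$ and $w\in F$ with $S(w)=x_b$. This is immediate if $A$ is a point. Otherwise, let $P$ project onto the direction space of $A$, and define

$$\Psi(b)=\{P\nabla w^Tf(x_0):S(w)=x_b\}.$$

The fibres of $S$ are convex, because the optimality conditions are linear in $w$. So $\Psi$ has nonempty convex values and a closed graph.

Suppose $\|b-x_0\|=r$, so that $\|x_b-x_0\|\ge r/2$. If $S(w)=x_b$, optimality and strong convexity give $\langle\nabla w^Tf(x_0),x_b-x_0\rangle\le-\lambda\|x_b-x_0\|^2$. Thus every $g\in\Psi(b)$ satisfies

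$$(1-\tau)\langle g,b-x_0\rangle\le-\lambda r^2/4+2\tau GB<0.\tag{5}$$

Apply Kakutani's theorem to $(b,g)\mapsto\{\operatorname{proj}_U(b+g)\}\times\Psi(b)$, with $g$ ranging over the ball of radius $G$ in the direction space. At a fixed point, $g\in\Psi(b)$ is an outward normal to $U$ at $b$. By (5), $b$ is interior, so $g=0$. This gives the required $w\in F$.

Since $\operatorname{dist}(x_b,A)\ge\tau\rho$, inequality (3) yields $\operatorname{gap}_{x_0}(w)\ge GH$. By convexity, the same bound holds at some vertex $v$ of $F$. Finally,

$$\operatorname{gap}_{x_0}(v)\le\langle\nabla v^Tf(x_0),x_0-S(v)\rangle\le G\operatorname{dist}(S(v),A),$$

which proves (4).

*Step 3: an approximate affine hull.* Start with $A=\{S(e_1)\}$ and $r=1$. At each stage set $\rho=(\varepsilon r/p)^{C_1}$, for a large absolute constant $C_1$, and call every vertex of $F$. If none satisfies (4), stop. All of $E$ then lies within $\rho$ of $A$.

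Otherwise adjoin the point $z=S(v)$ to $A$. In the enlarged subspace, $\operatorname{conv}(U\cup\{z\})\subset E$ contains the ball about $(x_0+z)/2$ of radius $s=H\min\{1/4,r/(16B)\}$. To see this, write a displacement of norm at most $s$ as $\nu(z-x_0)+e$, with $e$ parallel to the old subspace. Then $|\nu|\le s/H\le1/4$ and $\|e\|\le4Bs/H\le r/4$. Continue with this centre and radius $\min(s,1)$.

There are at most $p$ stages, since $\dim E\le p-1$. Each multiplies $\log(p/\varepsilon r)$ by at most an absolute constant. At termination, $\log(1/\rho)\le2^{O(p)}\log(2/\varepsilon)$.

*Step 4: the distance.* Let $E'$ be the projection of $E$ onto $A$. It contains $U$ and lies within Hausdorff distance $\rho$ of $E$. If $A$ is a point, we are done. Otherwise, the test of Step 1 accepts all of $E'$, and accepts no point of $A$ farther than $\rho'$ from $E'$.

The convex set

$$\{(x,s):x\in E',\ \|x-y\|\le s\le\|x_0-y\|+3\}$$

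has dimension at most $p$ and diameter $p^{O(1)}$. It contains the ball of radius $r$ about $(x_0,\|x_0-y\|+2)$. For large $C_1$, our test is accurate enough to apply the Fact to a rescaled copy, with accuracy $\varepsilon p^{-O(1)}$. Minimizing $s$ and squaring gives $l(y,\theta)$ within $\varepsilon$.

The expected number of calls is at most $p2^p+\operatorname{poly}(p,\log(1/\rho))$, as claimed.

**(b)** Assume $T\ge2$ and take $\eta_t=t^{-1/2}$. The ideal update objective $\frac12\|\theta-\theta_t\|^2+\eta_tl(y_t,\theta)$ is 1-strongly convex. Its maximum on $\Theta$ and its Lipschitz constant are $p^{O(1)}$. Truncate its epigraph two units above a known bound on this maximum. The resulting body contains a known ball of radius $r_\Theta$, and part (a) provides a membership test for it.

Apply the Fact and project the parameter found onto $\Theta$. Within the stated number of calls, this gives a $T^{-4}$-minimizer with probability at least $1-T^{-4}$. Such a point lies within $\sqrt2\,T^{-2}$ of the exact update, so Lemma A.1 gives $R_T\lesssim\sqrt T$. Failures add $O(1)$ to the expectation. ∎

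### A.8 Proof of Theorem 4.2

Let $p=2m$, and let $\varphi$ be a CNF formula in $m$ variables with at most one satisfying assignment. We view clauses and assignments as sets of literals. A literal $\ell$ has negation $\bar\ell$ and variable $i(\ell)$.

Let $Z$ be the polytope of points $z=(s,c,u)\in\mathbb R_+\times\mathbb R_+^m\times\mathbb R_+^{2m}$ with

$$s+\sum_ic_i=1,\qquad u_\ell+u_{\bar\ell}=\frac sm\ \text{ for each }\ell,\qquad\sum_{\ell\in C}u_\ell\ge\frac sm\ \text{ for each clause }C.$$

Set $X=[0,2]\times Z\ni(\xi,z)$, $N=16m^2$ and $\tau=1-1/(8m)$. There is one objective for each literal:

$$f_\ell=\tfrac12(\xi-s-\theta)^2+\tfrac12\|z\|^2-N(\tau c_{i(\ell)}+u_\ell).$$

The objectives do not depend on $\varphi$. Their Hessian has eigenvalues in $[1/3,3]$. So Assumption 2.1 holds with the stated constants and $G=9+\sqrt2(N+1)\le10p^2$.

For a weight $w$, let $\bar w_i$ be the total weight of the two literals of variable $i$, and let $\mu=\max_i\bar w_i\ge1/m$. The weighted-sum solution has $\xi=s+\theta$, and $z$ minimizes $\frac12\|z\|^2-N\Lambda(z)$ over $Z$, where

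$$\Lambda(z)=\tau\sum_i\bar w_ic_i+\sum_\ell w_\ell u_\ell .$$

For an assignment $\sigma$, write $z^\sigma=(1,0,\mathbf 1_\sigma/m)$.

**Claim 1.** *If the solution has $s>0$, then $u=s\mathbf 1_\sigma/m$ for a satisfying assignment $\sigma$, and $w_\ell>w_{\bar\ell}$ for all $\ell\in\sigma$.*

Put $v=mu/s$ and $\hat z=(1,0,v/m)$. For every $z'\in Z$, the point $z+s(z'-\hat z)$ is feasible. Optimality gives

$$N(\Lambda(z')-\Lambda(\hat z))\le\langle z,z'-\hat z\rangle.\tag{6}$$

For each variable $i$, let $\sigma_i$ be a literal with the larger value of $v$. Put

$$q_i=(w_{\sigma_i}v_{\sigma_i}+w_{\bar\sigma_i}v_{\bar\sigma_i})/\mu\le v_{\sigma_i}\le1 .$$

Apply (6) to $z'=(0,e_j,0)$, where $\bar w_j=\mu$. The right side is at most $1$, so

$$\epsilon:=\sum_iv_{\bar\sigma_i}\le\sum_i(1-q_i)\le m(1-\tau)+\frac{m^2}N<\frac14 .$$

Every clause has $v$-mass at least $1$, so it contains a literal of $\sigma$. Thus $\sigma$ is satisfying and $z^\sigma\in Z$.

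Next,

$$\tfrac34\le q_i\le w_{\sigma_i}/\mu+\tfrac14(1-w_{\sigma_i}/\mu).$$

Hence $w_{\sigma_i}\ge2\mu/3$, and $w_{\sigma_i}-w_{\bar\sigma_i}\ge1/(3m)$. Applying (6) to $z'=z^\sigma$ now gives $N\epsilon/(3m^2)\le\epsilon/m^2$. Therefore $\epsilon=0$, which proves the claim.

Let $\Phi$ be the simplex with vertices $(0,e_i,0)$, together with $z^\sigma$ if $\varphi$ has a satisfying assignment $\sigma$.

**Claim 2.** $X_E(\theta)=\{(s+\theta,z):z\in\Phi\}$.

Claim 1 shows that every solution lies in $\Phi$. Conversely, take $z\in\Phi$, and let $\sigma$ be arbitrary if $\varphi$ is unsatisfiable. Define

$$\bar c=\frac{1-s}m,\qquad\bar w_i=\frac1m+\frac{c_i-\bar c}{N\tau},\qquad\beta=\tau+\frac{(m+2)s-1}N .$$

The $\bar w_i$ form a probability vector, and $\beta\in[0,1]$. Put $w_{\sigma_i}=\beta\bar w_i$ and $w_{\bar\sigma_i}=(1-\beta)\bar w_i$.

The gradient $z-N\nabla\Lambda$ has the same inner product, $\bar c-N\tau/m$, with every vertex of $\Phi$. So $z$ minimizes the weighted sum over $\Phi$, and hence over $Z$ by Claim 1. This proves Claim 2, and with it Assumption 2.2.

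**The loss.** Let $y=(1,1,0,\mathbf 1/m)$ in the coordinates $(\xi,s,c,u)$, and let $\omega=1+2/m$. With $r=1-s$, minimizing over $c$ leaves the squared distance $(r-\theta)^2+\omega r^2+1/m$. Here $r$ ranges over $[0,1]$ if $\varphi$ is satisfiable, and $r=1$ otherwise. Therefore

$$l(y,\theta)=\begin{cases}\dfrac\omega{\omega+1}\theta^2+\dfrac1m,&\varphi\text{ satisfiable},\\[2mm](1-\theta)^2+\omega+\dfrac1m,&\varphi\text{ unsatisfiable}.\end{cases}$$

Run a learner, choose a round $t$ uniformly at random, and answer "satisfiable" if $\theta_t\le1/2$. A round that gives the wrong answer has regret at least $1/8$, and no round has negative regret. So $\mathbb ER_T\le T/32$ decides satisfiability with error probability at most $1/4$. An estimate of $l(y,0)$ within $1$ also decides it, because the two possible values differ by more than $2$.

**(a)** Compare an unsatisfiable formula with the formula whose unit clauses force a uniformly random assignment $\sigma$. By Claim 1, a call $w$ has the same answer in both programs unless $w_\ell>w_{\bar\ell}$ for all $\ell\in\sigma$. Each $w$ meets this condition for at most one $\sigma$.

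Suppose the learner makes $Q$ calls in expectation on the unsatisfiable program. With shared randomness, the two runs differ with probability at most $Q2^{-m}$. Their probabilities of answering "satisfiable" differ by at least $1/2$. Hence $Q\ge2^{m-1}$.

**(b)** The program has encoding length polynomial in the size of $\varphi$. The assumed regret bound falls below $T/32$ at a horizon $T$ polynomial in that size. We would obtain a bounded-error polynomial-time algorithm that distinguishes formulas with exactly one satisfying assignment from unsatisfiable ones. By Valiant & Vazirani (1986), this implies NP ⊆ BPP, and hence NP = RP. ∎
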